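# Data-Driven Cooperative Output Regulation from Noisy State Samples without a Bandwidth Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guarantees for continuous-time controllers computed from samples usually rest on a prior bound on the dynamics or on the intersample behavior. This paper determines when no such prior is needed. A controllable linear follower with $n\ge2$ states and $m$ inputs is driven by a polynomial input of sufficiently high degree. It is sampled at $M$ arbitrary instants, with measurement errors and an integrable process disturbance of size $\delta$. Let $r$ be the dimension over $\mathbb Q$ of the span of the sampling intervals. If $2(M-n-m)>r+1$, then for almost every input and all small $\delta$, every model of order $n$ consistent with the state and output samples is within $O(\delta)$ of the true one. Otherwise, on a nonempty open set of inputs, no static state feedback can be certified at any positive noise level. Thus $n+m+2$ equispaced samples suffice at any sampling period, whereas rationally independent intervals, or clock jitter, raise the threshold to $2(n+m)+1$. Under standard transmission zero and connectivity assumptions, the result yields distributed regulators for an unknown fixed network of known size and weight bounds.

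**Index Terms**—Data informativity, continuous-time multi-agent system, cooperative output regulation, aliasing, nonuniform sampling.

## I. INTRODUCTION

Cooperative output regulation asks a group of followers to track references and reject disturbances generated by an exosystem that only some of them can access [1]. When the followers are unknown, the informativity approach seeks one controller for all models consistent with the data [2]. Ren, Hao, Sun, Wang and Chen [3] studied this problem in continuous time with an unknown network topology. They avoid derivative measurements by using the polynomial expansions of [4], which they compute from samples at Chebyshev points.

Their treatment of noise uses information that samples do not contain, namely a bound on the second derivative of the state. Other methods have similar requirements. The sampled-data conditions of [5] use derivative samples and regularity of the noise, while [6], [7] use integrals of the continuous record. Sampling theorems for identification bound the spectrum in terms of the sampling rate [8], [9]. Robust sparse Fourier interpolation assumes a band limit [10]. The underlying difficulty is aliasing: a very fast system may pass through the same samples as a slow one.

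For exact data, incommensurate sampling intervals remove aliasing [11], [12], and a number of generic experiments linear in the number of parameters suffices [13]. Known intersample behavior of the input also permits asymptotically consistent estimation beyond the Nyquist frequency [14]. These results leave open whether a finite noisy record can certify a controller against an unbounded set of models. This paper answers that question for controllable followers of known order with sampled states. There are three contributions.

- **A certificate without a prior.** An aliasing margin is introduced. When it is positive and the noise is small, every consistent model lies in an explicit ball of radius $O(\delta)$. The competing models may be arbitrarily fast or non-normal, and the disturbance need only be integrable (Theorem 2).
- **A sharp threshold.** For $n\ge 2$ and any schedule, almost every polynomial input of sufficiently high degree gives a certificate for identification, or for static state feedback, if and only if $2(M-n-m)>r+1$ (Theorem 3). For exact data, $n+m+2$ samples suffice on every schedule (Theorem 1). Irregular sampling, the usual remedy for aliasing, can therefore nearly double the number of samples needed under noise.
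- **Regulation.** Under Assumptions 1–3 below, the same inequality decides whether the distributed controller of [3] can be certified for almost all inputs at small noise. With local output measurements, the tracking error converges exactly to zero (Theorem 4).

The dimension counts follow the spirit of [13]. That a fast sinusoid can fit irregular samples is familiar from learning theory [15]. The distributed observer and the internal model are standard.

Section II collects preliminaries and Section III states the problem. Section IV proves the results, Section V gives examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

The Euclidean and spectral norms are written $\|\cdot\|$. For functions on $[0,T]$, $\|f\|_1$ and $\|f\|_\infty$ are the $L^1$ and supremum norms, and $\|f\|_V=\|f\|_\infty+\|\dot f\|_1$. "Null" and "almost every" refer to Lebesgue measure. Products and functions of vectors in $\mathbb C^M$ are taken entrywise, and $y\cdot z=\sum_k y_kz_k$.

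### B. Graph Theory

The network is a weighted digraph with leader $0$ and followers $1,\dots,N$. The weight $a_{ij}$ is positive if $i$ receives information from $j$, and zero otherwise. Deleting the leader's row and column from the Laplacian $\mathcal L$ gives the matrix $H$.

### C. Sampling Schedules

A schedule consists of instants $0=t_1<\dots<t_M=T$, with $M\ge2$. Write $\mathbf t=(t_1,\dots,t_M)$ and $|f|_{\mathbf t}=\max_k\|f(t_k)\|$. The *rank* of the schedule is
$$r=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{t_1,\dots,t_M\}\in\{1,\dots,M-1\}.$$

Choose a basis $\beta\in\mathbb R^{1\times r}$ of the additive group generated by the $t_k$. Then $\mathbf t=\beta\Xi$ for an integer matrix $\Xi$ of rank $r$. Its real row space $\mathcal R$ contains $\mathbf t$, and all vectors in $\mathcal R$ have first entry zero. Define the set of *alias patterns*
$$\mathcal Z=\{e^{a\mathbf t+\mathrm i\theta}:a\in\mathbb R,\ \theta\in\mathcal R\}.$$

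**Lemma 1.**

(a) For each $\theta\in\mathcal R$, there are sequences $\omega\to+\infty$ and $\omega\to-\infty$ along which $e^{\mathrm i\omega\mathbf t}\to e^{\mathrm i\theta}$.

(b) A limit of vectors $c_je^{s_j\mathbf t}$, with $c_j,s_j\in\mathbb C$, is either a nonzero multiple of an element of $\mathcal Z$ or vanishes in entries $2,\dots,M-1$.

*Proof.* Part (a) is Kronecker's theorem [16, Thm. 444] applied to $\beta$.

For (b), pass to a subsequence with $\operatorname{Re}s_j\to a\in[-\infty,\infty]$. The first entries $c_j$ converge. If $a$ is finite, the claim follows from compactness of $\{e^{\mathrm i\theta}:\theta\in\mathcal R\}$. If $a=-\infty$, only the first entry of the limit can be nonzero. If $a=+\infty$, only the last can. ∎

### D. Auxiliary Lemmas

**Lemma 2.** Consider a real linear system of order $n'$ with zero initial state. A polynomial input of degree less than $(n'+1)M$ can produce any reachable states at $t_2,\dots,t_M$, together with any input values at $t_1,\dots,t_M$.

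*Proof.* Restrict the system to its reachable subspace and use the Brunovský form [17]. The trajectories $(x,u)$ are then an invertible linear function of the derivatives $\phi_j^{(l)}$, $0\le l\le\kappa_j\le n'$, of $m$ free scalar functions $\phi_j$. Choose these functions by Hermite interpolation. ∎

**Lemma 3.** Let $\Phi(p,u)$ be a smooth map into a Euclidean space, where $p\in\mathbb R^D$ and $u$ lies in a finite-dimensional space. The set of $u$ for which some $p$ satisfies $\Phi(p,u)=0$ and $\operatorname{rank}\partial_u\Phi(p,u)>D$ is null.

*Proof.* Select $D+1$ components of $\Phi$, which can be done in finitely many ways. Where their $u$-differentials are independent, their common zeros form a manifold of dimension one less than that of the $u$-space. Its projection is null. ∎

For $s\in\mathbb C$, put $t_*=0$ if $\operatorname{Re}s\le0$ and $t_*=T$ otherwise. Define
$$(I_sf)(t)=\int_{t_*}^te^{s(t-\tau)}f(\tau)\,d\tau .$$

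**Lemma 4.** The function $g=I_sf$ solves $\dot g=sg+f$, and $\|g\|_\infty\le\|f\|_1$. If $f$ is absolutely continuous, then
$$sI_sf=-f+e^{s(t-t_*)}f(t_*)+I_s\dot f,\qquad (1+|s|)\|I_sf\|_\infty\le(T+2)\|f\|_V. \tag{1}$$

*Proof.* The kernel has modulus at most one. Integration by parts gives the identity, and the bound follows. ∎

## III. PROBLEM FORMULATION

The exosystem is $\dot v=Sv$, and follower $i$ obeys
$$\dot x_i=A_ix_i+B_iu_i+E_iv,\qquad e_i=C_ix_i+D_iu_i+F_iv. \tag{2}$$
Here $x_i\in\mathbb R^{n_i}$ and $u_i\in\mathbb R^{m_i}$. The error $e_i=y_i-C_0v\in\mathbb R^p$ is the difference between the follower's and the leader's outputs. As in [3], the matrices $S,E_i,F_i,C_0$ are known and $\Theta_i=(A_i,B_i,C_i,D_i)$ is unknown.

**Assumption 1.** Each pair $(A_i,B_i)$ is controllable.

**Assumption 2.** Every eigenvalue $\lambda$ of $S$ satisfies $\operatorname{Re}\lambda\ge0$ and, for all $i$,
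$$\operatorname{rank}\begin{bmatrix}A_i-\lambda I&B_i\\C_i&D_i\end{bmatrix}=n_i+p .$$

**Assumption 3.** The graph is fixed and unknown, and has a spanning tree rooted at the leader. The nonzero entries of $\mathcal L$ have moduli in $[\varepsilon_1,\varepsilon_2]$, where $\varepsilon_1>0$, $\varepsilon_2$ and $N$ are known.

With $\eta_0=v$, the controller of [1], [3] is
$$u_i=K_{1i}x_i+K_{2i}\eta_i,\qquad \dot\eta_i=S\eta_i+\mu\sum_{j=0}^Na_{ij}(\eta_j-\eta_i). \tag{3}$$

**Lemma 5** (see [3, Thm. 3]). Under Assumptions 2 and 3, the matrix $I\otimes S-\mu H\otimes I$ is Hurwitz if
$$\mu>N(2\varepsilon_2)^{N-1}\varepsilon_1^{-N}\max\operatorname{Re}\operatorname{spec}(S). \tag{4}$$
In that case $\eta_i-v\to0$ exponentially.

Each follower performs one experiment. The index $i$ is dropped until the last part of Section IV, and $\nu=n+m$. The initial state $x_0$ is arbitrary but fixed, and $v$ is known during the experiment. The input belongs to the space $\mathcal U$ of $\mathbb R^m$-valued polynomials of degree at most $L$, for a fixed $L\ge(n+3)M$. The data are measurements $\tilde x_k,\tilde e_k$ at the instants $t_k$.

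**Definition 1.** The set $\Sigma(\delta)$ consists of all real models $(\hat A,\hat B,\hat C,\hat D)$ of the given dimensions that have a trajectory
$$\dot{\hat x}=\hat A\hat x+\hat Bu+Ev+d \tag{5}$$
with $\|d\|_1\le\delta$ and, for all $k$,
$$\|\hat x(t_k)-\tilde x_k\|\le\delta,\qquad \|\hat C\hat x(t_k)+\hat Du(t_k)+Fv(t_k)-\tilde e_k\|\le\delta .$$
The data are *$\delta$-admissible* if the true model has such a trajectory starting at $x_0$.

No bound is placed on the models in $\Sigma(\delta)$.

**Definition 2.** The experiment is *robustly informative*

- *for identification* if there are $\delta_0,c>0$ such that, for all $\delta\le\delta_0$ and all $\delta$-admissible data, $\Sigma(\delta)$ lies within distance $c\delta$ of $\Theta$;
- *for stabilization* if there is $\delta>0$ such that, for all $\delta$-admissible data, some $K$ makes $\hat A+\hat BK$ Hurwitz throughout $\Sigma(\delta)$.

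**Problem 1.** Determine the schedules for which almost every $u\in\mathcal U$ is robustly informative. For these schedules, design a distributed regulator for all consistent models and all graphs satisfying Assumption 3.

## IV. MAIN RESULT

Let $x$ be the undisturbed trajectory of (2) from $x_0$. Put $w=\operatorname{col}(x,u)$, which is smooth, and
$$W=[\,w(t_1)\ \cdots\ w(t_M)\,],\qquad G(s)=\Big[\int_{t_k}^{t_{k+1}}e^{-st}w(t)\,dt\Big]_{k=1}^{M-1}.$$
Throughout, $\gamma$ denotes a row vector in $\mathbb C^{\nu}$. Three conditions will be used.

- **(C1)** $\operatorname{rank}G(s)=\nu$ for every $s\in\mathbb C$.
- **(C2)** The vectors $w(t_2),\dots,w(t_{M-1})$ span $\mathbb R^\nu$.
- **(C3)** There is no $\gamma$ with $\gamma W\in\mathcal Z$.

If $\dot h=sh+\gamma w$, then
$$(\gamma G(s))_k=e^{-st_{k+1}}h(t_{k+1})-e^{-st_k}h(t_k). \tag{6}$$

A competing model (5) will be examined in its own Schur basis. Choose a unitary $Q$ such that $Q^*\hat AQ=(\alpha_{jl})$ is lower triangular, and put $s_j=\alpha_{jj}$. Let $h_j$, $d_j$ and $\Delta_j$ be the $j$th rows of $Q^*(\hat x-x)$, $Q^*d$ and $Q^*[\hat A-A\ \ \hat B-B]$. Then
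$$\dot h_j=s_jh_j+\Delta_jw+f_j+d_j,\qquad f_j=\sum_{l<j}\alpha_{jl}h_l. \tag{7}$$
Since $Q^*\hat AQ=Q^*AQ+Q^*(\hat A-A)Q$,
$$|\alpha_{jl}|\le\|A\|+\|\Delta_j\|\qquad(l\le j). \tag{8}$$
Thus the coefficients of each scalar equation are controlled by the model error in that same row.

### A. Exact Data Case

**Theorem 1.** Under Assumption 1, let $M\ge n+m+2$. For almost every $u\in\mathcal U$, conditions (C1) and (C2) hold, and exact data give $\Sigma(0)=\{\Theta\}$.

*Proof.* By Lemma 2, the affine map $u\mapsto(w(t_k))_{k\ge2}$ is onto. Since $M-2\ge\nu$, (C2) holds almost everywhere.

By (6), (C1) fails exactly when, for some $s$ and some $\gamma\ne0$, the solution of $\dot h=sh+\gamma w$ with $h(0)=0$ satisfies
$$h(t_2)=\dots=h(t_M)=0. \tag{9}$$
These equations are affine in $u$ and smooth in $(s,\gamma)$.

Consider the real system with state $(x,\operatorname{Re}h,\operatorname{Im}h)$. Let $V\subset\mathbb C$ be the projection of its reachable subspace onto the $h$-coordinate. By Lemma 2, the real rank of (9) in $u$ is $(M-1)\dim_{\mathbb R}V$. The transfer function from $u$ to $h$ is
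$$g(\lambda)=\frac{\gamma\Psi(\lambda)}{\lambda-s},\qquad \Psi(\lambda)=\operatorname{col}\big((\lambda I-A)^{-1}B,\ I\big).$$
By controllability, no nonzero constant row annihilates $\Psi$. Hence $V\ne0$.

If $V=\mathbb C$, normalize one entry of $\gamma$ to $1$. The pair $(s,\gamma)$ then has $2\nu$ real parameters, and the rank is $2(M-1)>2\nu$.

If $V$ is a line, rescale $\gamma$ so that $V=\mathbb R$. Then $g$ is real for real $\lambda$, and taking imaginary parts gives $(\operatorname{Im}\gamma)\Psi=-(\operatorname{Im}s)g$. There are two subcases.

- If $s$ is real, then $\gamma$ is real. This leaves $\nu$ parameters after normalization.
- If $s$ is not real, then $g$ is a real row times $\Psi$. Since $g$ is strictly proper, $g=\xi(\lambda I-A)^{-1}B$ with $\xi$ real. Therefore $\gamma=\xi[A-sI\ \ B]$, which leaves $n+1\le\nu$ parameters after normalization.

In both subcases the rank is $M-1>\nu$. Lemma 3 now shows that (C1) holds almost everywhere.

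Finally, take a model in $\Sigma(0)$, so that $d=0$ and every $h_j$ vanishes at the sampling instants. If $h_1,\dots,h_{j-1}$ vanish identically, then (6) and (7) give $\Delta_jG(s_j)=0$. Thus $\Delta_j=0$ and $h_j\equiv0$. Induction gives $(\hat A,\hat B)=(A,B)$, and (C2) gives $(\hat C,\hat D)=(C,D)$. ∎

### B. Noisy Data Case

#### 1) The aliasing margin

Uniqueness alone gives no robustness, because models can escape to infinity while their fit improves. The following quantity rules this out.

**Definition 3.** The *aliasing margin* of the experiment is
$$\sigma=\inf\big\{(1+|s|)\,|h|_{\mathbf t}:\ s\in\mathbb C,\ \|\gamma\|=1,\ \dot h=sh+\gamma w\big\},$$
where $h(0)$ is free.

**Lemma 6.** Conditions (C1)–(C3) imply $\sigma>0$.

*Proof.* Otherwise there are triples $(s_j,\gamma_j,h_j)$ as in Definition 3 with $(1+|s_j|)|h_j|_{\mathbf t}\to0$ and $\gamma_j\to\gamma\neq0$.

If a subsequence of $s_j$ converges to some $s$, then (6) gives $\gamma G(s)=0$, contradicting (C1).

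If $|s_j|\to\infty$, apply the identity in (1) to $\gamma_jw$ and the bound in (1) to $\gamma_j\dot w$. For some constants $c_j$, uniformly on $[0,T]$,
$$s_jh_j(t)=-\gamma_jw(t)+c_je^{s_jt}+O(1/|s_j|).$$
Hence $c_je^{s_j\mathbf t}\to\gamma W$. By Lemma 1(b), this contradicts (C2) or (C3). ∎

**Theorem 2.** Suppose $\sigma>0$, and define
$$b=2+\|A\|,\qquad \kappa=1+2(T+2)be^{bT}\Big(1+\frac{\|w\|_1}{\sigma}\Big),\qquad c_*=\frac{2b\kappa^{n-1}}{\sigma}.$$
Let $\epsilon\le1/c_*$. If a pair $(\hat A,\hat B)$ has a trajectory (5) with $\|d\|_1\le\epsilon$ and $|\hat x-x|_{\mathbf t}\le\epsilon$, then
$$\big\|[\hat A-A\ \ \hat B-B]\big\|\le2c_*\epsilon .$$

*Proof.* Put
$$\epsilon_j=2\epsilon+(T+2)\sum_{l<j}\|h_l\|_V .$$
The proof shows by induction that $\epsilon_j\le2\kappa^{j-1}\epsilon$. This holds for $j=1$. Assume it for some $j\le n$, so that $b\epsilon_j\le\sigma$.

By (7), the function $h=h_j-I_{s_j}f_j-I_{s_j}d_j$ solves $\dot h=s_jh+\Delta_jw$. Definition 3, Lemma 4 and (8) give
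$$\sigma\|\Delta_j\|\le2(1+|s_j|)\epsilon+(T+2)\|f_j\|_V\le(b-1+\|\Delta_j\|)\,\epsilon_j .$$
The right side is affine in $\|\Delta_j\|$, and $\sigma-\epsilon_j\ge\sigma(b-1)/b$. Rearranging yields
$$\|\Delta_j\|\le b\epsilon_j/\sigma\le1. \tag{10}$$

By (8), all coefficients $\alpha_{jl}$ of this row now have modulus at most $b$. Consequently,
$$|h_j(0)|+\|\Delta_jw+f_j+d_j\|_1\le b\big(1+\|w\|_1/\sigma\big)\epsilon_j .$$
Grönwall's inequality, applied to $|h_j(0)|+\int_0^t|\dot h_j|$, gives
$$\|h_j\|_V\le2be^{bT}\big(1+\|w\|_1/\sigma\big)\epsilon_j .$$
Thus $\epsilon_{j+1}\le\kappa\epsilon_j$, which completes the induction. Summing (10) over $j$ and using $\kappa\ge2$ proves the bound. ∎

**Remark 1.** The proof never uses that $(A,B)$ is the true pair. Suppose a fitted model has an undisturbed trajectory within $\delta'$ of the state samples. Theorem 2 can be applied to that model with $\epsilon=\delta+\delta'$. Every constant then depends only on known quantities.

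#### 2) Unbounded families of consistent models

Let $n\ge2$. Fix a real $n\times2$ matrix $R$ of rank two whose range is invariant under $A$. For a row $\gamma$, write
$$\Gamma=\operatorname{col}(\operatorname{Re}\gamma,\operatorname{Im}\gamma)=[\Gamma_x\ \ \Gamma_u].$$

**Lemma 7.** Suppose that $\gamma W$ is a nonzero multiple of $z=e^{a\mathbf t+\mathrm i\theta}\in\mathcal Z$ and that $\det(\Gamma_xR)\ne0$. Let $\delta>0$, and let the data differ from the exact samples by less than $\delta$. Then $\Sigma(\delta)$ is unbounded. If $a>0$, no gain $K$ makes $\hat A+\hat BK$ Hurwitz throughout $\Sigma(\delta)$.

*Proof.* Change the basis of the range of $R$ so that $\Gamma_xR=I$, and write $AR=R\Lambda$. Identify $\mathbb R^2$ with $\mathbb C$. Multiplication by $s=a+\mathrm i\omega$ is then the matrix $J_s=aI+\omega J$, where $J$ is rotation by a right angle.

For $\tilde\Gamma=[\Gamma_x\ \ \tilde\Gamma_u]$ with $\tilde\Gamma_u$ near $\Gamma_u$, define
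$$[\hat A\ \ \hat B]=[A\ \ B]+R(J_s-\Lambda)\tilde\Gamma,\qquad(\hat C,\hat D)=(C,D). \tag{11}$$
Put $\zeta=\tilde\Gamma w$, and let
$$\dot{\hat\zeta}=J_s\hat\zeta+\dot\zeta-\Lambda\zeta,\qquad\hat\zeta(0)=\zeta(0),\qquad\hat x=x+R(\hat\zeta-\zeta).$$
Then $\tilde\Gamma\operatorname{col}(\hat x,u)=\hat\zeta$. With $d=0$, both sides of (5) equal $\dot x+R(J_s\hat\zeta-\Lambda\zeta)$. So $\hat x$ is a trajectory of (11).

Integration by parts gives $\hat\zeta(t)=e^{st}\zeta(0)+O(1/|\omega|)$. Along either sequence of Lemma 1(a),
$$\hat x(t_k)-x(t_k)\to R\big(z_k\zeta(0)-\zeta(t_k)\big).$$
This limit vanishes for $\tilde\Gamma_u=\Gamma_u$ and depends continuously on $\tilde\Gamma_u$. Hence, for each $\tilde\Gamma_u$ sufficiently near $\Gamma_u$, the model (11) belongs to $\Sigma(\delta)$ for arbitrarily large $\omega$ of either sign. Since $\hat AR=RJ_s$, the set $\Sigma(\delta)$ is unbounded.

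Now let $a>0$ and fix $K$. If $KR=0$, then $(\hat A+\hat BK)R=RJ_s$, so the closed loop is unstable. If $KR\ne0$, choose $\tilde\Gamma_u$ near $\Gamma_u$ with $\operatorname{tr}(J\tilde\Gamma_uKR)\ne0$. Then
$$\operatorname{tr}(\hat A+\hat BK)=\text{const}+\omega\operatorname{tr}(J\tilde\Gamma_uKR),$$
which tends to $+\infty$ along one of the two sequences. ∎

The next lemma shows that, with too few samples, this situation persists under perturbation of the input.

**Lemma 8.** Under Assumption 1, let $n\ge2$ and $2(M-\nu)\le r+1$. For every $u$ in some nonempty open subset of $\mathcal U$, there is a $\gamma$ satisfying the hypotheses of Lemma 7 with $a>0$.

*Proof.* Choose $0<\tau<\pi/T$ so small that, if $M\ge4$, each of the quadruples
$$(\mathbf 1,\ \mathbf t,\ \cos2\tau\mathbf t,\ \sin2\tau\mathbf t),\qquad(\cos\tau\mathbf t,\ \sin\tau\mathbf t,\ \mathbf t\cos\tau\mathbf t,\ \mathbf t\sin\tau\mathbf t) \tag{12}$$
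is linearly independent. This is possible because the underlying function spaces tend to the cubic polynomials as $\tau\to0$. Put
$$z=e^{(1+\mathrm i\tau)\mathbf t},\qquad\mathcal R_1=\mathbb R\mathbf 1+\mathcal R,\qquad\mathcal V=\operatorname{span}_{\mathbb R}\{\mathbf 1,\mathbf t\}+\mathrm i\mathcal R_1 .$$
The real dimensions of $\mathcal R_1$ and $\mathcal V$ are $r+1$ and $r+3$. For small $\vartheta\in\mathcal V$, the vector $ze^\vartheta$ is a nonzero multiple of an alias pattern with $a>0$.

*Step 1: transversality.* Suppose $\ell=M-\nu\ge1$. Since $\nu\ge3$, we have $M\ge\ell+3\ge4$. The claim is that there are real vectors $y_1,\dots,y_\ell$ with $y_l\cdot z=0$ for which
$$\mathcal V\to\mathbb C^\ell,\qquad\vartheta\mapsto\big(y_l\cdot(z\vartheta)\big)_{l=1}^\ell \tag{13}$$
is onto. If (13) is not onto, some nonzero $c\in\mathbb C^\ell$ satisfies
$$\operatorname{Re}\Big(\sum_lc_ly_l\cdot(z\vartheta)\Big)=0\quad\text{for all }\vartheta\in\mathcal V. \tag{14}$$
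Apply Lemma 3 to (14), with the tuple $(y_l)$ in the role of $u$. There are two cases.

First, suppose $\operatorname{Re}c$ and $\operatorname{Im}c$ are independent. Then $\sum c_ly_l$ ranges over all complex vectors annihilating $z$ and $\bar z$. The equation indexed by $\vartheta$ is trivial only if $z\vartheta\in\operatorname{span}_{\mathbb C}\{z,\bar z\}$, that is, $\vartheta=\alpha\mathbf 1+\alpha'e^{-2\mathrm i\tau\mathbf t}$. Taking real parts and using (12) gives $\alpha'=0$. Thus (14) has rank $r+1\ge2\ell$, whereas $c$ has $2\ell-1$ parameters up to real scaling.

Second, suppose $c=e^{\mathrm i\phi}c^0$ with $c^0$ real and $\phi\in[0,\pi)$. Put $\psi=\tau\mathbf t+\phi\mathbf 1$. Then (14) says that $\sum c^0_ly_l$ is orthogonal to
$$e^{\mathbf t}\big(\operatorname{span}\{\cos\psi,\ \mathbf t\cos\psi\}+(\sin\psi)\mathcal R_1\big).$$
Let $\varrho(\phi)$ be the dimension of this space. The space contains $\operatorname{Re}z$ and $\operatorname{Im}z$, so (14) has rank $\varrho(\phi)-2$. Two bounds hold.

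- For every $\phi$, (12) gives $\varrho\ge4$. At most one entry of $\sin\psi$ vanishes, so also $\varrho\ge r\ge2\ell-1$. Hence $\varrho\ge\ell+2$.
- For all but finitely many $\phi$, $\varrho\ge\ell+3$. To see this, discard the $\phi$ for which an entry of $\sin\psi$ vanishes. If $\mathcal R_1=\mathbb R^M$, then $\varrho=M\ge\ell+3$. Otherwise take a nonzero $y\perp\mathcal R_1$. The function $\sum_ky_k\cot(\tau t_k+\phi)$ is not identically zero, because its poles are distinct, so it has finitely many zeros in $[0,\pi)$. Away from them, $\cos\psi\notin(\sin\psi)\mathcal R_1$. Hence $\varrho\ge\max\{4,r+2\}\ge\ell+3$.

For each exceptional $\phi$, the rank is at least $\ell$ and $c^0$ has $\ell-1$ parameters. For the other $\phi$, the rank is at least $\ell+1$ and $(c^0,\phi)$ has $\ell$ parameters. Lemma 3 proves the claim.

*Step 2: persistence.* For $\ell\ge1$, let $Z=\{y_1,\dots,y_\ell\}^\perp\subset\mathbb R^M$. This space has dimension $\nu$ and contains $\operatorname{Re}z$ and $\operatorname{Im}z$. Since (13) is onto, the implicit function theorem applies. The complexification of every $\nu$-dimensional space near $Z$ contains a vector $ze^\vartheta$ with $\vartheta\in\mathcal V$, where $\vartheta\to0$ as the space tends to $Z$. For $\ell\le0$, put $Z=\mathbb R^M$.

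*Step 3: realization.* Choose $u(0)\ne0$ and put $w_1=\operatorname{col}(x_0,u(0))$. Choose $\Gamma_x$ with $\Gamma_xR=I$, and then $\Gamma_u$ with $\Gamma w_1=\operatorname{col}(1,0)$. Extend $\Gamma$ to an invertible $\nu\times\nu$ matrix $P$ with $Pw_1=\operatorname{col}(1,0,\dots,0)$.

Let $Y$ be a $\nu\times M$ matrix with row space $Z$, first two rows $\operatorname{Re}z$ and $\operatorname{Im}z$, and first column $\operatorname{col}(1,0,\dots,0)$. Then $W_0=P^{-1}Y$ has first column $w_1$. By Lemma 2, it is the sample matrix of some $u_0\in\mathcal U$. The row $\gamma_0$ corresponding to $\Gamma$ satisfies $\gamma_0W_0=z$.

The matrix $W_0$ has full rank. So for $u$ near $u_0$, Step 2 gives $\gamma W=ze^\vartheta$ with $\gamma$ near $\gamma_0$ and $\vartheta$ near $0$. (Take $\vartheta=0$ if $\ell\le0$.) In particular, $\det(\Gamma_xR)\ne0$ and $a>0$. ∎

#### 3) The sampling threshold

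**Theorem 3.** Let $(A,B)$ be controllable with $n\ge2$, and let $x_0$ be arbitrary. For any schedule with $M$ instants and rank $r$, the following are equivalent.

1. The schedule satisfies
$$2(M-n-m)>r+1. \tag{15}$$
2. Almost every $u\in\mathcal U$ is robustly informative for identification.
3. Almost every $u\in\mathcal U$ is robustly informative for stabilization.

If (15) fails, both properties fail on a nonempty open subset of $\mathcal U$.

*Proof. Sufficiency:* Since $r\ge1$, (15) implies $M\ge\nu+2$. Hence (C1) and (C2) hold almost everywhere by Theorem 1.

If $\gamma W=z\in\mathcal Z$, then $z_1=1$ gives
$$\gamma\big(w(t_k)-z_kw(t_1)\big)=0,\qquad k=2,\dots,M. \tag{16}$$
These equations are homogeneous in $\gamma$. By Lemma 2, the vectors $w(t_2),\dots,w(t_M)$ can be varied freely with $w(t_1)$ fixed. There are two cases.

- If $\operatorname{Re}\gamma$ and $\operatorname{Im}\gamma$ are dependent, then $z_1=1$ forces $\gamma$ and $z$ to be real. Thus $z_k=\pm e^{at_k}$. For each choice of signs, $(\gamma,a)$ has $\nu$ parameters after normalization, and (16) has rank $M-1>\nu$.
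- If they are independent, then (16) has real rank $2(M-1)$. After normalization, $(\gamma,a,\theta)$ has $(2\nu-2)+1+r$ parameters. This is smaller than the rank exactly when (15) holds.

By Lemma 3, (C3) holds almost everywhere. Lemma 6 then gives $\sigma>0$.

For $\delta$-admissible data, each trajectory in Definition 1 satisfies $|\hat x-x|_{\mathbf t}\le(2+e^{\|A\|T})\delta$. For small $\delta$, Theorem 2 gives $[\hat A-A\ \ \hat B-B]=O(\delta)$, uniformly over $\Sigma(\delta)$ and the data.

The sample matrix of $\operatorname{col}(\hat x,u)$ is $\hat W=W+O(\delta)$, and the output samples give $[\hat C-C\ \ \hat D-D]\hat W=O(\delta)$. Since $W$ has full row rank, statement 2 follows. It implies statement 3, because a gain that stabilizes $(A,B)$ stabilizes all nearby pairs.

*Necessity:* Suppose (15) fails. Exact samples are $\delta$-admissible for every $\delta>0$. Lemmas 7 and 8 therefore show that both properties fail on a nonempty open set. ∎

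The rank $r$ is sensitive to errors in the sampling instants. When such errors are included in the noise, the threshold no longer depends on the schedule.

**Corollary 1** (clock jitter). In Definition 1, allow each trajectory to be evaluated at its own unknown instants $t_k'\in[0,T]$, with $t_1'=0$ and $|t_k'-t_k|\le\delta$. Then Theorem 3 holds for every nominal schedule, with (15) replaced by $M\ge2(n+m)+1$.

*Proof.* Replace $\mathcal R$ by $\{\theta\in\mathbb R^M:\theta_1=0\}$ and $r$ by $M-1$. Then (15) becomes the stated inequality. Lemma 8 and the dimension count in Theorem 3 remain valid, because they do not use the integrality of $\Xi$.

With this $\mathcal R$, Lemma 1(b) also holds for limits of $c_je^{s_j\mathbf t^j}$ with $\mathbf t^j\to\mathbf t$. The proof of Lemma 6 then bounds the margin below uniformly over nearby schedules. Apply Theorem 2 at the competitor's instants; its proof does not require the last instant to equal $T$. Since $x$, $u$ and $v$ are Lipschitz, all sample discrepancies remain $O(\delta)$. This proves sufficiency.

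For necessity, modify the proof of Lemma 7. In place of Lemma 1(a), choose $t_k'\in[t_k-2\pi/|\omega|,\,t_k]$ with $e^{\mathrm i\omega t_k'}=e^{\mathrm i\theta_k}$ for $k\ge2$. ∎

The exceptional inputs in Theorem 3 depend on the follower. With more samples, one input serves all followers.

**Corollary 2.** Fix $n$, $m$, $E$ and $v$, and let $M>(n+2)(n+m+1)$. Almost every $u\in\mathcal U$ is robustly informative for identification for all controllable pairs $(A,B)$ and all $x_0$ simultaneously. The constants $\delta_0$ and $c$ may depend on the follower and on $x_0$.

*Proof.* Add the $D=n(\nu+1)$ entries of $(A,B,x_0)$ to the parameters in (9) and (16). The hypothesis reads $M>D+2\nu+2$. Together with $r\le M-1$, it makes every rank exceed the enlarged parameter count.

Failure of (C2) means $\gamma w(t_k)=0$ for some real $\gamma\ne0$ and all $2\le k<M$. These equations have rank $M-2>D+\nu-1$. By Lemma 3, (C1)–(C3) hold simultaneously outside a null set. The rest follows as in Theorem 3. ∎

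#### 4) The cooperative output regulation

Let $(G_1,G_2)$ consist of $p$ copies of a controllable single-input pair whose characteristic polynomial is the minimal polynomial of $S$. A follower that measures $y_i$ may keep the observer in (3) and use
$$u_i=\bar K_i\operatorname{col}(x_i,\chi_i),\qquad\dot\chi_i=G_1\chi_i+G_2(y_i-C_0\eta_i). \tag{17}$$

**Lemma 9** (see [18, Ch. 1]). Under Assumptions 1 and 2, the regulator equations
$$\Pi S=A\Pi+B\Upsilon+E,\qquad0=C\Pi+D\Upsilon+F \tag{18}$$
are solvable for all $E,F$, and the pair
$$\left(\begin{bmatrix}A&0\\G_2C&G_1\end{bmatrix},\ \begin{bmatrix}B\\G_2D\end{bmatrix}\right) \tag{19}$$
is stabilizable. Moreover, for any model whose pair (19) is stabilized by $\bar K$, the law $u=\bar K\operatorname{col}(x,\chi)$, $\dot\chi=G_1\chi+G_2e$ gives $e\to0$.

**Algorithm 1** (carried out by each follower)

1. Choose a schedule satisfying (15). Draw the coefficients of $u\in\mathcal U$ from any probability density, and collect the samples.
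2. Select any model $\hat\Theta\in\Sigma(\delta)$, and choose the common gain $\mu$ by (4).
3. For controller (3), let $K_1$ be the LQR gain of $(\hat A,\hat B)$ with identity weights. Put $K_2=\Upsilon-K_1\Pi$, where $(\Pi,\Upsilon)$ solves (18) for $\hat\Theta$ with least Frobenius norm.
4. For controller (17), let $\bar K$ be the LQR gain with identity weights of the pair (19) for $\hat\Theta$.

**Theorem 4.** Let Assumptions 1–3 hold, with every $n_i\ge2$.

(a) Suppose each follower's schedule satisfies (15). For almost all inputs, there are $\delta_0,c>0$ such that the following holds for all $\delta\le\delta_0$, all $\delta$-admissible data, all consistent models and all graphs satisfying Assumption 3.

- Both controllers of Algorithm 1 make the closed loop exponentially stable when $v=0$.
- Controller (3) gives $\limsup_{t\to\infty}\|e_i(t)\|\le c\,\delta\sup_{t\ge0}\|v(t)\|$ whenever $v$ is bounded.
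- Controller (17) gives $e_i(t)\to0$ for every exosystem trajectory $v$.

(b) Suppose one follower's schedule violates (15). There is a nonempty open set of its inputs on which, for every $\delta>0$, no controller (3) stabilizes all consistent models, even when the recorded samples are exact.

*Proof.* (a) By Theorem 3, all consistent models are within $O(\delta)$ of $\Theta$. The LQR gain is continuous on the open set of stabilizable pairs. The least-norm solution of (18) is continuous near $\Theta$, because the underlying linear map is onto. For small $\delta$, the gains therefore exist and are bounded, and all local closed-loop matrices lie in small neighborhoods of fixed Hurwitz matrices. Lemma 5 and the cascade structure give stability.

For controller (3) and a consistent model $(A',B',C',D')$, put $\bar x=x-\Pi v$. Then
$$\dot{\bar x}=(A'+B'K_1)\bar x+B'K_2(\eta-v)+\big[(A'-\hat A)\Pi+(B'-\hat B)\Upsilon\big]v,$$
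$$e=(C'+D'K_1)\bar x+D'K_2(\eta-v)+\big[(C'-\hat C)\Pi+(D'-\hat D)\Upsilon\big]v .$$
Both brackets are $O(\delta)$ and $\eta-v\to0$, which proves the error bound.

For controller (17), note that $y-C_0\eta=e-C_0(\eta-v)$. The loop thus differs from that of Lemma 9 by a decaying input to a Hurwitz system. Hence $e\to0$.

(b) The closed-loop matrix under (3) is block triangular and has $\hat A_i+\hat B_iK_{1i}$ as a diagonal block. Apply Lemmas 7 and 8. ∎

**Remark 2.** The results have three limitations. Step 2 of Algorithm 1 is a nonconvex fitting problem, and no complexity bound is claimed for it. The constants in Theorem 2 grow exponentially with $n$ and $T$. Below the threshold, failure is proved on an open set of inputs, and other inputs may still succeed.

## V. ILLUSTRATIVE EXAMPLES

**Example 1.** Consider the Chebyshev points
$$t_k=\frac T2\Big(1-\cos\frac{(k-1)\pi}{M-1}\Big),\qquad M\ge3.$$
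Their rational span is $T$ times the field $\mathbb Q(\cos\frac{\pi}{M-1})$. Hence $r=\varphi(2M-2)/2$, where $\varphi$ is Euler's function. Table I lists the resulting thresholds.

**TABLE I.** Thresholds under noise, for $n\ge2$ and almost every input

| Schedule | Necessary and sufficient condition |
|---|---|
| Equispaced, with any period | $M\ge n+m+2$ |
| Chebyshev points | $4(M-n-m)>\varphi(2M-2)+2$ |
| Rationally independent intervals | $M\ge2(n+m)+1$ |
| Any schedule with clock jitter | $M\ge2(n+m)+1$ |

The followers simulated in [3] have $n=2$ and $m=1$, so five Chebyshev points suffice with a generic input from $\mathcal U$. Sixteen Chebyshev points, the number used there, have rank $4$ and suffice exactly when $n+m\le13$. Seventeen have rank $8$ and suffice only when $n+m\le12$.

**Example 2.** Take the double integrator with $E=0$, $x_0=\operatorname{col}(1,0)$ and rationally independent sampling intervals. By Lemma 2, some polynomial input gives $\|x(t_k)\|=e^{t_k}$ for all $k$. With $R=I$ and $\Gamma=[I\ \ 0]$, formula (11) gives
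$$\hat A=\begin{bmatrix}1&-\omega\\ \omega&1\end{bmatrix},\qquad\hat B=\begin{bmatrix}0\\1\end{bmatrix}.$$
For suitable large $\omega$, this unstable oscillator reproduces the samples to any accuracy.

Inputs that admit such fast models form a null set when $M\ge7$, and contain an open set when $M\le6$. For $M=5$ or $6$, almost every input in that open set identifies the follower uniquely from exact data, by Theorem 1. Yet the same samples certify no state feedback gain once any positive noise level is allowed.

## VI. CONCLUSION

Finitely many sufficiently accurate samples can certify regulators for controllable continuous-time followers without any bound on their dynamics. For $n\ge2$ and generic polynomial inputs of sufficiently high degree, the exact condition for identification and for static state feedback is $2(M-n-m)>r+1$. It depends on the rational rank of the schedule and not on the sampling rate. Efficient model fitting, sharper noise constants, and the corresponding threshold for input-output data are left for further work.
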